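\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\spr}{\operatorname{sp}}

\title{The Multiserver-Job Stability Threshold\\ from Birkhoff's Theorem Alone}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a data center, a job may hold many servers at once, and servers may stay idle while other jobs wait. The Multiserver-Job Queuing Model (MJQM) describes this situation. Baccelli, Olliaro, Ajmone Marsan and Marin showed that, under First-Come First-Served (FCFS) scheduling, its stability threshold is $1/\gamma$, where $\gamma$ is the growth rate of the pile obtained when all jobs are present from the start. Their proof invokes the saturation rule for monotone-separable networks, which rests on Kingman's subadditive ergodic theorem and on a comparison with a batch queue.
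In this paper, we give a short proof that uses none of these tools. It covers every stationary ergodic input with integrable service and inter-arrival times. A pathwise inequality places the height of the pile between two sums, and Birkhoff's theorem applied to these sums yields the existence of $\gamma$, stability below the threshold, and instability above it.
We also show that the queue is unstable at the threshold when the arrivals form a non-deterministic renewal process independent of the jobs. For general input, it can be stable there.
\end{abstract}

\section{Introduction}

The first thing to know about a computing cluster is the largest job arrival rate that it can sustain. If every job uses one server, the answer follows from the mean service time. If jobs use several servers simultaneously, it does not: a large job at the head of the line keeps servers idle while it waits for enough of them, and the capacity lost in this way depends on the whole law of the job sequence.

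For the MJQM with FCFS scheduling, Baccelli, Olliaro, Ajmone Marsan and Marin~\cite[Theorem~5.1]{BOAM} gave a general answer. Make all jobs available at time $0$, and call \emph{pile} the resulting workload vector. The height of the pile of the first $n$ jobs grows like $\gamma n$ for a constant $\gamma$, and the stability threshold on the arrival rate $\lambda$ is $\lambda_c=1/\gamma$. They obtain this by checking the hypotheses of the saturation rule of Baccelli and Foss~\cite{BF}, where the probabilistic work is done.

\paragraph{Our contribution.}
We prove this theorem directly. The existing route first constructs $\gamma$ and then studies the queue. We reverse the order and show, before knowing that $\gamma$ exists, that
\begin{center}
\emph{a stable queue forces the pile to grow by at most $1/\lambda$ per job,\\
and an unstable queue forces it to grow by at least $1/\lambda$ per job.}
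\end{center}
The pile does not depend on the arrival times, so we may apply this alternative at every arrival rate. This leaves no room between the lower and upper growth rates of the pile. Hence $\gamma$ exists, and the same alternative identifies $1/\gamma$ as the threshold.

More precisely, for stationary ergodic input with integrable service and inter-arrival times:
\begin{itemize}
\item We bound the height of the pile above and below by sums that record when the workload of the queue exceeds a fixed level (Lemma~\ref{lem:key}). The proof is a deterministic induction.
\item We deduce the existence of $\gamma$, stability for $\lambda<\lambda_c$ and instability for $\lambda>\lambda_c$ (Theorem~\ref{th:main}). The only result that we quote for this is Birkhoff's theorem.
\item We examine the case $\lambda=\lambda_c$, on which the saturation rule is silent. An example shows that it can be stable. For non-deterministic renewal arrivals independent of the jobs, Poisson arrivals in particular, we prove that it is unstable (Theorem~\ref{th:crit}).
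\end{itemize}

Section~\ref{sec:prior} discusses earlier work, and Section~\ref{sec:back} fixes the probabilistic setting. Section~\ref{sec:sre} presents the recurrence equation and the pathwise inequality, and Section~\ref{sec:stab} proves the stability theorem. Section~\ref{sec:crit}, which is not needed for that proof, treats the critical rate. Section~\ref{sec:concl} concludes.

\section{Prior Work}\label{sec:prior}

Stability criteria for the FCFS MJQM were first found under restrictions on the service times or on the number of job classes; see, e.g.,~\cite{RM,ABG,GHS}. The recurrence equation studied below, its monotonicity, its Loynes sequence and the general threshold theorem are due to~\cite{BOAM}. The equation extends that of Kiefer and Wolfowitz~\cite{KW} for jobs that need one server each.

To our knowledge, the simplest existing proof of the general theorem is the one through the saturation rule~\cite{BF}, of which~\cite[Section~2]{BF2} gives a concise account. Written out, it has four stages. One verifies the four axioms of monotone-separable networks. One derives a subadditive inequality and applies Kingman's theorem~\cite{Kingman}, which gives $\gamma$ as a limit almost surely and in mean. One then chooses a batch size $L$ for which the mean height of a pile of $L$ jobs is below $L/\lambda$, and dominates the system by a single-server queue whose customers are these batches. Finally, one applies the single-server stability criterion to that queue. Here, Lemma~\ref{lem:key} and Birkhoff's theorem replace all four stages.

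Several of our ingredients are classical. The backward construction and its zero--one law are those of Loynes~\cite{Loynes}. Controlling the differences between server workloads goes back to~\cite{KW}. The idea that a queue can be used to prove an ergodic theorem is also known: Baccelli and Br\'emaud~\cite[Chapter~2]{BB} derive Birkhoff's theorem from the single-server queue. Our construction of $\gamma$ is in that spirit. What we add is the comparison in Lemma~\ref{lem:key}, and its use to obtain the growth rate and the threshold in one step.

\section{Background}\label{sec:back}

Let $\theta$ be an invertible, measure-preserving, ergodic transformation of a probability space $(\Omega,\mathcal F,\Prob)$. A sequence of the form $\{g\circ\theta^n\}_{n\in\mathbb Z}$ is stationary and ergodic, and every stationary ergodic sequence can be realized in this way. Ergodicity means that an event which agrees with its shift up to a null set has probability $0$ or $1$. Birkhoff's theorem~\cite{Birkhoff} states that, for every integrable $g$,
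\[
\frac1n\sum_{k=0}^{n-1} g\circ\theta^k\longrightarrow \E[g]\qquad\text{almost surely (a.s.).}
\]

We write $\vee$ for maximum, $\wedge$ for minimum, $x^+=x\vee0$, and $\E[g;A]=\E[g\ind_A]$. Operations and inequalities on vectors are coordinatewise, and a scalar stands for the corresponding constant vector. Sums over $k<n$ start at $k=0$. A vector $x\in\mathbb R^s$ is \emph{ordered} if $x^1\le\dots\le x^s$. Its \emph{spread} is then $\spr(x)=x^s-x^1$.

\section{The Multiserver-Job Stochastic Recurrence Equation}\label{sec:sre}

\subsection{Model Description}

There are $s$ identical servers, and jobs enter service in their order of arrival. Job $n$ arrives at time $t_n$, with $t_0=0$, and holds $\alpha_n\in\{1,\dots,s\}$ servers simultaneously for a duration $\sigma_n\ge0$. Let $\tau_n=t_{n+1}-t_n\ge0$. Throughout the paper we assume that
\begin{equation}\label{eq:ass}
(\alpha_n,\sigma_n,\tau_n)=(\alpha_0,\sigma_0,\tau_0)\circ\theta^n,\qquad
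\E[\sigma_0]<\infty,\qquad \E[\tau_0]=1/\lambda\in(0,\infty).
\end{equation}
No independence is assumed.

Suppose that job $n$ finds the ordered workload vector $x$. It starts after a delay $x^{\alpha_n}$, and it turns $x$ into
\[
F_n(x)=\mathcal R\big(\underbrace{x^{\alpha_n}+\sigma_n,\dots,x^{\alpha_n}+\sigma_n}_{\alpha_n\text{ times}},\,x^{\alpha_n+1},\dots,x^s\big),
\]
where $\mathcal R$ sorts the coordinates in increasing order. The \emph{workload} $W_n$ and the \emph{pile} $H_n$ are defined by $W_0=H_0=0$ and
\begin{equation}\label{eq:sre}
W_{n+1}=\big(F_n(W_n)-\tau_n\big)^+,\qquad H_{n+1}=F_n(H_n).
\end{equation}
These are Equations~(2) and~(7) of~\cite{BOAM}. As there, the queue is called \emph{stable} if $W_n$ converges weakly to a finite limit, and \emph{unstable} otherwise. The height of the pile is $|H_n|_\infty=H_n^s$.

\begin{lemma}\label{lem:F}
For all ordered vectors $x,y$ and all $a\in\mathbb R$:
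\begin{enumerate}
\item[(a)] $F_n(x+a)=F_n(x)+a$, and $x\le y$ implies $F_n(x)\le F_n(y)$;
\item[(b)] $x\le F_n(x)$ and $F_n(x)^s\le x^s+\sigma_n$;
\item[(c)] $\spr(F_n(x))\le\spr(x)\vee\sigma_n$.
\end{enumerate}
\end{lemma}

\begin{proof}
Sorting commutes with adding a constant, and it preserves inequalities because $\mathcal R(z)^i=\min_{|J|=i}\max_{j\in J}z^j$. This gives (a) and $x\le F_n(x)$. The rest follows from $F_n(x)^s=x^s\vee(x^{\alpha_n}+\sigma_n)$ and $F_n(x)^1\ge x^{\alpha_n}\ge x^1$.
\end{proof}

\subsection{The Loynes Sequence}

Let $M_n=W_n\circ\theta^{-n}$. This is the workload found by job $0$ if job $-n$ finds the system empty. It has the same law as $W_n$, and
\begin{equation}\label{eq:loynes}
M_{n+1}\circ\theta=\big(F_0(M_n)-\tau_0\big)^+ .
\end{equation}

\begin{lemma}\label{lem:loynes}
The sequence $M_n$ increases to a limit $M_\infty\in[0,\infty]^s$. Either $M_\infty^s<\infty$ a.s.\ and $W_n$ converges weakly to $M_\infty$, or $M_\infty^s=\infty$ a.s.\ and the queue is unstable.
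\end{lemma}

\begin{proof}
Since $M_0=0\le M_1$, monotonicity follows by induction from~\eqref{eq:loynes} and Lemma~\ref{lem:F}(a). By Lemma~\ref{lem:F}(b), $M_\infty^s\circ\theta\le M_\infty^s+\sigma_0$. The event $\{M_\infty^s<\infty\}$ is thus contained in its shift, which has the same probability, so this probability is $0$ or $1$. Both conclusions now follow from the equality in law of $W_n$ and $M_n$.
\end{proof}

\subsection{A Pathwise Comparison Between the Queue and the Pile}

The queue would be the pile shifted down by the elapsed time, were it not for the floor at $0$ in~\eqref{eq:sre}. To measure the effect of this floor, we introduce a second one, at a fixed distance $c$ below the largest workload. When the largest workload exceeds $c$, the second floor hides the first. Moreover, by Lemma~\ref{lem:F}(c), only jobs longer than $c$ can push the spread beyond $c$. This leads to the lower bound in the next lemma, which is the heart of the proof.

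\begin{lemma}\label{lem:key}
Fix $c\ge0$, and let $I_k=\ind\{W_{k+1}^s>c\}$. Then, for all $n\ge0$,
\begin{equation}\label{eq:key}
\sum_{k<n}\big(\tau_kI_k-(\sigma_k-c)^+\big)\;\le\;H_n^s\;\le\;t_n+W_n^s\;\le\;c+\sum_{k<n}\big(\tau_k+\sigma_kI_k\big).
\end{equation}
\end{lemma}

\begin{proof}
\emph{Upper bounds.} Since $F_n(W_n)\le W_{n+1}+\tau_n$, induction and Lemma~\ref{lem:F}(a) give $H_n\le W_n+t_n$. Next, $W_{n+1}^s\le c$ if $I_n=0$, and $W_{n+1}^s\le W_n^s+\sigma_n$ in any case. Hence $W_n^s\le c+\sum_{k<n}\sigma_kI_k$, again by induction.

\emph{Lower bound.} Let $V_n=W_n\vee(W_n^s-c)$ and $e_n=(\sigma_n-c)^+$. We claim that
\begin{equation}\label{eq:step}
V_{n+1}\le F_n(V_n)+e_n-\tau_nI_n .
\end{equation}
Put $Y=F_n(V_n)\ge0$. Since $W_n\le V_n$ and $\spr(V_n)\le c$, Lemma~\ref{lem:F} gives
\[
W_{n+1}\le(Y-\tau_n)^+,\qquad Y^s-Y^1\le c+e_n .
\]
If $I_n=0$, then $V_{n+1}=W_{n+1}\le Y$, and~\eqref{eq:step} holds. If $I_n=1$, then
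\[
0<W_{n+1}^s-c\le Y^s-\tau_n-c\le Y^1+e_n-\tau_n .
\]
The vector $Y+e_n-\tau_n$ therefore dominates $0$, $W_{n+1}^s-c$ and $Y-\tau_n$. So it dominates $V_{n+1}$, and~\eqref{eq:step} holds again.

Starting from $V_0=H_0=0$, induction with~\eqref{eq:step} and Lemma~\ref{lem:F}(a) yields
\[
V_n\le H_n+\sum_{k<n}(e_k-\tau_kI_k).
\]
As $V_n\ge0$, this is the lower bound.
\end{proof}

\section{Stability Analysis}\label{sec:stab}

We can now prove the theorem of~\cite{BOAM}, including the existence of the growth rate.

\begin{theorem}\label{th:main}
Assume~\eqref{eq:ass}. There is a constant $\gamma\in[0,\E[\sigma_0]]$, which depends only on the law of the job sequence $\{(\alpha_n,\sigma_n)\}$, such that
\[
\gamma=\lim_{n\to\infty}|H_n|_\infty/n\qquad\text{a.s.}
\]
Let $\lambda_c=1/\gamma$, with $1/0=\infty$. If $\lambda<\lambda_c$, then $W_n$ converges weakly to the a.s.\ finite vector $M_\infty$. If $\lambda>\lambda_c$, then the queue is unstable, and $\liminf_n W_n^s/n\ge\gamma-1/\lambda>0$ a.s.
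\end{theorem}

\begin{proof}
Let $\underline h=\liminf_n H_n^s/n$ and $\overline h=\limsup_n H_n^s/n$.

\emph{Step 1: the alternative.} We have $W_{k+1}=M_{k+1}\circ\theta^{k+1}$, and $M_n$ increases with $n$. So, for $k\ge m$,
\[
\ind\{M_m^s\circ\theta>c\}\circ\theta^k\;\le\;I_k\;\le\;\ind\{M_\infty^s\circ\theta>c\}\circ\theta^k .
\]
Insert these bounds in~\eqref{eq:key}, divide by $n$, and apply Birkhoff's theorem. Almost surely, for all integers $m,c\ge0$,
\[
\E[\tau_0;\,M_m^s\circ\theta>c]-\E[(\sigma_0-c)^+]\;\le\;\underline h\;\le\;\overline h\;\le\;1/\lambda+\E[\sigma_0;\,M_\infty^s\circ\theta>c].
\]
Let $m\to\infty$ and then $c\to\infty$. By dominated convergence and Lemma~\ref{lem:loynes},
\begin{equation}\label{eq:alt}
\text{stable}\ \Longrightarrow\ \overline h\le1/\lambda\ \text{ a.s.},\qquad\quad
\text{unstable}\ \Longrightarrow\ \underline h\ge1/\lambda\ \text{ a.s.}
\end{equation}

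\emph{Step 2: the growth rate.} Let $\gamma$ be the essential supremum of $\overline h$. It depends only on the law of the job sequence, and $\gamma\le\E[\sigma_0]$ because $H_n^s\le\sum_{k<n}\sigma_k$. For $0<a<\gamma$, feed the same jobs to a queue with constant inter-arrival time $a$. This input satisfies~\eqref{eq:ass} and has the same pile. By the first implication in~\eqref{eq:alt}, this queue cannot be stable. By the second, $\underline h\ge a$ a.s. Letting $a\uparrow\gamma$ along a sequence gives $\underline h=\overline h=\gamma$ a.s. If $\gamma=0$, this equality is immediate.

\emph{Step 3: the threshold.} Return to the given arrivals. If $\gamma<1/\lambda$, then~\eqref{eq:alt} excludes instability. If $\gamma>1/\lambda$, it excludes stability, and the growth bound follows from $W_n^s\ge H_n^s-t_n$.
\end{proof}

\begin{remark}[The meaning of the condition $\lambda<\lambda_c$]\label{rem:crit}
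In~\cite{BOAM}, the stability condition is written $\lambda<\lambda_c$. The saturation rule used there gives stability for $\lambda<\lambda_c$ and instability for $\lambda>\lambda_c$ (see~\cite[Theorem~1]{BF2}), as does Theorem~\ref{th:main}. Under~\eqref{eq:ass} alone, equality cannot be counted as unstable: if $s=1$ and $\sigma_n=\tau_n=1$, then $\lambda=\lambda_c=1$ and $W_n=0$ for all $n$.
\end{remark}

\section{The Critical Arrival Rate}\label{sec:crit}

The example of Remark~\ref{rem:crit} is stable because the arrival times follow the height of the pile exactly. We show that stability at $\lambda_c$ always requires their difference to be tight, which is impossible for independent random renewal arrivals. We quote one more classical fact, a consequence of the Kolmogorov--Rogozin inequality~\cite{Rogozin}. If the $\tau_n$ are i.i.d.\ and not a.s.\ constant, then, for every $K>0$,
\begin{equation}\label{eq:conc}
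\sup_{x\in\mathbb R}\Prob(|t_n-x|\le K)\longrightarrow0 .
\end{equation}

\begin{theorem}\label{th:crit}
Assume~\eqref{eq:ass}. Suppose also that the $\tau_n$ are i.i.d., not a.s.\ constant, and independent of the job sequence $\{(\alpha_n,\sigma_n)\}$. Then the queue is stable if and only if $\lambda<\lambda_c$.
\end{theorem}

\begin{proof}
By Theorem~\ref{th:main}, it suffices to derive a contradiction from stability at $\lambda=\lambda_c$. Let $Z_n=M_\infty\circ\theta^n$, which is then a.s.\ finite. Passing to the limit in~\eqref{eq:loynes}, by continuity of $F_0$, gives $Z_{n+1}=(F_n(Z_n)-\tau_n)^+$. Let $G_n=F_{n-1}\circ\dots\circ F_0$, and let $d_n$ be the largest real number such that
\[
G_n(Z_0)+d_n\le Z_n+t_n .
\]
Then $d_1\ge0$. Applying $F_{n+m-1}\circ\dots\circ F_n$ to this inequality and using Lemma~\ref{lem:F}(a), we get $d_{n+m}\ge d_n+d_m\circ\theta^n$. In particular, $d_n\ge0$ for all $n\ge1$. Also, $H_n\le G_n(Z_0)\le H_n+Z_0^s$, so
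\begin{equation}\label{eq:d}
t_n-H_n^s-Z_0^s\;\le\;d_n\;\le\;t_n-H_n^s+Z_n^s .
\end{equation}
Since $\gamma=1/\lambda$ and the law of $Z_n^s$ does not depend on $n$, it follows that $d_n/n\to0$ in probability. Hence, for fixed $n$,
\[
\E[d_n\wedge1]=\E\Big[\frac1k\sum_{j<k}(d_n\circ\theta^{jn})\wedge1\Big]\le\E\Big[\frac{d_{kn}}{k}\wedge1\Big]\xrightarrow[k\to\infty]{}0 .
\]
Thus $d_n=0$ a.s., and~\eqref{eq:d} becomes $-Z_0^s\le H_n^s-t_n\le Z_n^s$. For $K$ large enough, we therefore have $\Prob(|t_n-H_n^s|\le K)\ge1/2$ for all $n\ge1$. But $H_n^s$ is independent of $t_n$, so this probability tends to $0$ by~\eqref{eq:conc}, a contradiction.
\end{proof}

\section{Conclusion}\label{sec:concl}

We have derived the stability threshold of the FCFS MJQM, for stationary ergodic input with finite means, from one pathwise inequality and Birkhoff's theorem. The existence of the growth rate of the pile is an output of the argument. For non-deterministic renewal arrivals independent of the jobs, the condition $\lambda<\lambda_c$ is both necessary and sufficient.

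Besides monotonicity, the proof uses a feature of this model: a job cannot raise the spread of the workload above its own service time (Lemma~\ref{lem:F}(c)). It is therefore not a proof of the saturation rule for all monotone-separable networks. It would be interesting to find an analogue of Lemma~\ref{lem:key} for the variants with specific servers or several resource types proposed in~\cite[Section~9]{BOAM}, where this feature can fail.

\appendix

\section{On the monotone-separable property}

We did not use the fact that the MJQM is monotone-separable~\cite[Theorem~4.1]{BOAM}. Since it has other applications, such as moment bounds~\cite{BF2}, we note that it follows quickly from Lemma~\ref{lem:F} if one works in absolute time.

Feed an empty system with jobs $m,\dots,n$, and set
\[
D_m=F_m(t_m),\qquad D_k=F_k(D_{k-1}\vee t_k)\quad(m<k\le n).
\]
By~\eqref{eq:sre} and Lemma~\ref{lem:F}(a), $D_k-t_k$ is the workload just after the arrival of job $k$. The time of the last activity is thus $X_{[m,n]}=D_n^s$. The four required properties follow.
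\begin{itemize}
\item \emph{Causality.} $X_{[m,n]}\ge t_n$, because $F_n(x)\ge x$.
\item \emph{External monotonicity and homogeneity.} By Lemma~\ref{lem:F}(a), every $D_k$ is a non-decreasing function of the arrival times, and it increases by $a$ when they all do.
\item \emph{Separability.} If $m\le l<n$ and $X_{[m,l]}\le t_{l+1}$, then $D_l\vee t_{l+1}=t_{l+1}$. The recursion restarts as from an empty system, so $X_{[m,n]}=X_{[l+1,n]}$.
\end{itemize}

\end{document}
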